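# A Parameterized Approximation Scheme for Maximizing the Smallest Eigenvalue of Grounded Laplacian Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Grounding $k$ nodes of a network so as to maximize the smallest eigenvalue of the grounded Laplacian matrix is known to be NP-hard. We show that the problem can be approximated arbitrarily well in time that is exponential only in $k$. For every connected undirected graph with positive rational weights and every $0<\epsilon\le1/2$, a randomized algorithm selects exactly $k$ nodes whose eigenvalue is, with high probability, at least $1-\epsilon$ times the optimum. Its running time is $(k/\epsilon)^{O(k)}$ times a polynomial in the input length. The algorithm uses intersections of random walks to reduce the candidates, for each target value, to $(k/\epsilon)^{O(1)}$ nodes. We also prove that the exact problem is W[1]-hard on unweighted regular graphs. Under the randomized Exponential Time Hypothesis, the exponent $O(k)$ cannot be replaced by $o(k)$.**

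***Index Terms*—Grounded Laplacian, leader selection, pinning control, parameterized complexity, approximation scheme, random walk.**

## I. Introduction

A networked system is often controlled through a few of its nodes. Deleting their rows and columns from the Laplacian matrix gives the grounded Laplacian matrix. Its smallest eigenvalue governs the convergence rate of leader-follower consensus [1], the robustness of such systems [2], and the effectiveness of pinning control [3].

Wang, Zhou, Zhang and Chen [4] studied the SMALLEST EIGENVALUE OPTIMIZATION problem, which asks for $k\ll n$ of the $n$ nodes that maximize this eigenvalue. They proved that it is NP-hard and that its objective is not submodular, and they designed a fast heuristic without an approximation guarantee. Their reduction grounds a constant fraction of all nodes. It therefore leaves open whether a search through about $n^k$ sets is needed when $k$ is small.

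We answer this question for both exact and approximate solutions.

- **Hardness (Theorem 4.1).** On unweighted regular graphs the exact problem is W[1]-hard in $k$. Under the Exponential Time Hypothesis (ETH), ratio $1-\epsilon$ cannot be achieved in time $g(k)(n/\epsilon)^{o(k)}$ for any computable $g$.
- **Shortlist (Theorem 5.6).** On any connected positively weighted graph, given an attainable target $\tau$, a randomized polynomial-time algorithm finds $(k/\epsilon)^{O(1)}$ nodes that contain a solution of value at least $(1-\epsilon)\tau$.
- **Approximation scheme (Theorem 5.7).** On the same graphs, a randomized algorithm achieves ratio $1-\epsilon$ with exactly $k$ nodes, in time $(k/\epsilon)^{O(k)}$ times a polynomial in the input length.

The main tool is a replacement principle. Suppose that two independent random walks from a node $s$ are very likely to visit a common node of a set $F$, and that no node of $F$ has a larger diagonal Green function than $s$. Then, whichever other nodes are grounded, a single node of $F$ is almost as good as $s$ in the semidefinite order.

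## II. Related Works

Bounds on the smallest eigenvalue in terms of graph structure appear in [1]–[3], and selection heuristics in [3]–[5]. Clark, Hou, Bushnell and Poovendran [6] minimize the number of nodes needed to reach a prescribed eigenvalue. Their solution can exceed the optimal size by an instance-dependent logarithmic factor.

Guarantees that respect the budget are known for related objectives. John, Meierhans and Probst Gutenberg [7] give an $\tilde O(\log^{1.5}n)$-approximation for graph label selection, a cut analogue of our problem. Mahalanabis and Štefankovič [8] treat the trace of the inverse and give an approximation scheme for bounded treewidth. We know of no earlier $(1-\epsilon)$-approximation for the smallest eigenvalue on general graphs that avoids a factor $n^{\Omega(k)}$.

Computing a shortlist and searching it exhaustively is the method of approximate kernelization [9]. The closest model is Manurangsi's scheme for Max $k$-Vertex Cover [10], which keeps the $O(k/\epsilon)$ nodes of largest degree. Our objective is a minimum over infinitely many quadratic forms, so one replacement must serve all of them at once.

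Our counting lemma adapts a classical technique for non-intersection probabilities, which combines path reversal with the Cauchy–Schwarz inequality; see Lawler [11]. Our hardness proof starts from the standard reduction of Clique to regular graphs [12].

## III. Preliminary

### A. Notations and graph

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n$ nodes, positive rational edge weights $w_{uv}$, weighted degrees $d_v$ and Laplacian matrix $L$. We write $e_v$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$ for the semidefinite order. Inequalities between vectors are entrywise, and $f_+$ is the positive part of $f$. We abbreviate $S\cup\{v\}$ to $S+v$.

### B. Grounded Laplacian Matrix

For $S\subsetneq V$, let $L(S)$ be the principal submatrix of $L$ on $V\setminus S$, and let $\lambda(S)$ be its smallest eigenvalue. By the Perron–Frobenius theorem, this eigenvalue has a nonnegative eigenvector $f$. Extended by zero to $S$, it satisfies $Lf\le\lambda(S)f$ on all of $V$.

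Put $H=I+L$. For $W\subseteq V$, let $G_W$ be the inverse of the principal submatrix of $H$ on $V\setminus W$, padded with zeros, and let $G=G_\emptyset$. Then $0\preceq G_T\preceq G_W\preceq I$ for $W\subseteq T$, and
$$\|G_W\|=\frac1{1+\lambda(W)}\qquad(W\ne V).\tag{1}$$
For fixed $W$, define $z_v=G_We_v/\sqrt{G_W(v,v)}$ if $v\notin W$, and $z_v=0$ otherwise. The Schur complement formula gives
$$G_{W+v}=G_W-z_vz_v^\top.\tag{2}$$

### C. Killed Random Walk

A walk at $v$ dies with probability $1/(1+d_v)$ and moves to $u$ with probability $w_{vu}/(1+d_v)$. Let $\mathbb P_v$ be its law when started at $v$. Let $R$ be its range, that is, the set of visited nodes including the start. The Neumann series shows that
$$G_W(v,u)=\mathbb P_v(R\cap W=\emptyset\text{ and the walk dies at }u).$$
In particular $G_W$ has nonnegative entries, and $G$ is symmetric and doubly stochastic.

Let $\pi_T(v,y)$ be the probability that the walk from $v$ visits $T$ and does so first at $y$. For $W\subseteq T$, the Markov property gives
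$$G_We_v=G_Te_v+\sum_{y\in T\setminus W}\pi_T(v,y)\,G_We_y.\tag{3}$$
It follows that $G_W(u,v)=\pi_{W+v}(u,v)G_W(v,v)\le G_W(v,v)$ for $v\notin W$. Hence
$$\|G_We_v\|^2\le G_W(v,v)\,\mathbb P_v(R\cap W=\emptyset),\tag{4}$$
so $z_v\ge0$ and $\|z_v\|\le1$. The vector $h_v=Ge_v/G(v,v)$ has entries $h_v(u)=\mathbb P_u(v\in R)$. For $v\notin W$ it satisfies
$$0\le \frac{G_We_v}{G_W(v,v)}\le h_v,\qquad \|h_v\|\le G(v,v)^{-1/2},\qquad Hh_v\ge0.\tag{5}$$

*Definition 3.1 (Non-intersection probability):* Let $R$ and $R'$ be the ranges of independent walks from $x$ and $y$. For $F\subseteq V$, define
$$q_F(x,y)=\mathbb P(R\cap R'\cap F=\emptyset),\qquad q_F(x)=q_F(x,x).$$

## IV. Problem Formulation

### A. Problem Statement

*Problem 1 (Smallest Eigenvalue Optimization):* Given $\mathcal G$ and an integer $1\le k<n$, find a set attaining
$$\lambda^*=\max_{S\subseteq V,\ |S|\le k}\lambda(S).$$

Since $\lambda$ is monotone, any solution can be padded to exactly $k$ nodes. A solution $S$ has *ratio* $1-\epsilon$ if $\lambda(S)\ge(1-\epsilon)\lambda^*$. All numerical inputs are rational, and $\ell$ denotes the input length.

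### B. Hardness of the problem

We use two known facts.

- Clique is W[1]-hard, and under ETH it has no $g(k)n^{o(k)}$-time algorithm for computable $g$ [12], [13].
- Vertex Cover on cubic graphs is NP-hard [14], and under ETH it has no $2^{o(n)}$-time algorithm [15].

To exclude randomized algorithms, we assume ETH for randomized algorithms.

*Theorem 4.1:* The following hold on connected unweighted regular graphs.

(a) Problem 1 is W[1]-hard with parameter $k$. Under ETH, no algorithm achieves ratio $1-\epsilon$ for all $\epsilon>0$ in time $g(k)(n/\epsilon)^{o(k)}$ with $g$ computable.

(b) For fixed $\epsilon<1/3$, achieving ratio $1-\epsilon$ is NP-hard. Under ETH it cannot be done in time $2^{o(k)}n^{O(1)}$.

**Proof.** (a) Take an instance of Clique with $k\ge3$ and maximum degree $r\ge1$. Form $r$ disjoint copies of it. For each original node $v$, add $r-\deg(v)$ new nodes, each adjacent to all copies of $v$. The result is $r$-regular, and no new node lies in a triangle.

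Take enough disjoint copies of this graph to obtain a graph $\Gamma$ with $n\ge k^2r+2r+k$ nodes. It has a $k$-clique exactly when the original graph does. Let $\mathcal G$ be the complement of $\Gamma$. It is regular of degree at least $n/2$, hence connected, and $L=nI-\mathbf 1\mathbf 1^\top-L_\Gamma$.

Fix $S$ with $|S|=k$ and put $p=n-k$. For $v\notin S$, let $b(v)$ count the $\Gamma$-neighbors of $v$ in $S$. Let $e(S)$ count the edges of $\Gamma$ inside $S$. Then
$$L(S)\mathbf 1=k\mathbf 1-b,\qquad \mathbf 1^\top b=kr-2e(S),\qquad\|b\|^2\le k^2r.$$
The Rayleigh quotient of $\mathbf 1$ is $\sigma(S)=k-(kr-2e(S))/p\le k$.

Write a unit vector on $V\setminus S$ as $f=\alpha\mathbf 1/\sqrt p+y$ with $y\perp\mathbf 1$. Since $y^\top L(S)y\ge(n-2r)\|y\|^2$,
$$f^\top L(S)f\ge\sigma(S)+(n-2r-k)\|y\|^2-\frac{2\|b\|\|y\|}{\sqrt p}\ge\sigma(S)-\frac{\|b\|^2}{p(n-2r-k)}.$$
Thus $\sigma(S)-1/p\le\lambda(S)\le\sigma(S)$.

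The value of $\sigma$ on a $k$-clique of $\Gamma$ exceeds its value on any non-clique by at least $2/p$. So if $\Gamma$ has a $k$-clique, every non-clique $S$ of size $k$ satisfies
$$\lambda(S)\le\lambda^*-\frac1p<\Big(1-\frac1{kn}\Big)\lambda^*,$$
where we used $\lambda^*\le k$. A solution of ratio $1-1/(kn)$ therefore decides Clique. The reduction is polynomial and preserves $k$, which proves (a).

(b) The reduction of [4] already has a gap. Vertex Cover can be solved componentwise, so consider a connected cubic graph. If $S$ is a vertex cover, then $L(S)=3I$. Otherwise some edge $uv$ avoids $S$, and the test vector $e_u+e_v$ gives $\lambda(S)\le2$. Any ratio above $2/3$ thus decides Vertex Cover. Since $k<n$, both claims follow. □

## V. Parameterized Approximation Algorithm

We first show when a node can be replaced. We then locate the nodes that can matter, and count how many of them are irreplaceable.

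### A. Intersection-based analysis

Fix $W\subseteq V$ and the vectors $z_v$ of (2). To replace $s$ by $x$, we need $z_x$ to have nearly the direction of $z_s$ and to be nearly as long. We measure the difference in direction by
$$\Delta(x,y)=\|z_x\|\|z_y\|-z_x^\top z_y\ge0.$$
The first lemma bounds it by a quantity that does not depend on $W$.

*Lemma 5.1:* For all $F\subseteq V$ and $x,y\in V$, we have $\Delta(x,y)\le2\sqrt{q_F(x,y)}$.

**Proof.** Assume $\Delta(x,y)>0$. Let $u$ be the unit vector in the direction of $z_x/\|z_x\|-z_y/\|z_y\|$. Then
$$u^\top z_x>0>u^\top z_y,\qquad (u^\top z_x)(-u^\top z_y)=\Delta(x,y)/2.$$
Put $\varphi=G_Wu$ and $Y=\{v\in F:\varphi(v)\le0\}$. Take the inner product of (3) with $u$, for $v=x$ and $T=W\cup Y$. The terms of the sum are nonpositive, so (4) gives
$$\varphi(x)\le\|G_{W\cup Y}e_x\|\le\sqrt{G_W(x,x)\,\mathbb P_x(R\cap Y=\emptyset)}.$$
Since $\varphi(x)=\sqrt{G_W(x,x)}\,u^\top z_x$, we obtain $\mathbb P_x(R\cap Y=\emptyset)\ge(u^\top z_x)^2$. The same argument with $-u$ gives $\mathbb P_y(R\cap(F\setminus Y)=\emptyset)\ge(u^\top z_y)^2$.

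If one walk avoids $Y$ and the other avoids $F\setminus Y$, they share no node of $F$. By independence, $q_F(x,y)\ge\Delta(x,y)^2/4$. □

Let $\xi$ be the first node of $F$ visited by a walk from $s$. If the walk misses $F$, set $e_\xi=z_\xi=0$ and $\Delta(\xi,s)=0$. The second lemma controls length on average.

*Lemma 5.2:* If $G(x,x)\le G(s,s)$ for all $x\in F$, then
$$\mathbb E\|z_\xi\|^2\ge\|z_s\|^2-2\sqrt{\mathbb P_s(R\cap F=\emptyset)}.$$

**Proof.** We may assume $s\notin W$. Put $u=z_s/\|z_s\|\ge0$ and consider the concave function
$$J(a)=2a^\top Gu-a^\top Ga.$$
For $T\subseteq V$, define $a(y)=\sum_vu(v)\pi_T(v,y)$ on $T$ and $a=0$ elsewhere. By (3), $Gu=G_Tu+Ga$, so $Ga$ and $Gu$ agree on $T$. Hence this nonnegative vector maximizes $J$ among vectors supported on $T$, and
$$J(a)=a^\top Ga=u^\top(G-G_T)u\le1.\tag{6}$$

Let $a$ be this maximizer for $T=W+s$. Write $a=a'+\alpha e_s$, where $\alpha\ge0$ and $a'\ge0$ is supported on $W$. Since $G$ has nonnegative entries, (6) gives $\alpha^2G(s,s)\le1$.

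The vector $a'+\alpha e_\xi$ is supported on $W+\xi$, or on $W$ if the walk misses $F$. By (2) and (6),
$$\begin{aligned}(u^\top z_\xi)^2-\|z_s\|^2&\ge J(a'+\alpha e_\xi)-J(a'+\alpha e_s)\\&=2\alpha(e_\xi-e_s)^\top G(u-a')+\alpha^2\big(G(s,s)-e_\xi^\top Ge_\xi\big).\end{aligned}$$
The last term is nonnegative by hypothesis. By (3), $\mathbb E\,Ge_\xi=Ge_s-G_Fe_s$. Therefore
$$\mathbb E\|z_\xi\|^2-\|z_s\|^2\ge-2\alpha(G_Fe_s)^\top(u-a')\ge-2\alpha\|G_Fe_s\|.$$
The claim follows from (4) and $\alpha^2G_F(s,s)\le1$. □

*Lemma 5.3 (Replacement):* Let $0<\delta\le1$. Suppose that $G(x,x)\le G(s,s)$ for all $x\in F$ and that $q_F(s)\le(\delta/5)^8$. Then for every $W\subseteq V$ there is $x\in F$ with
$$G_{W+x}\preceq G_{W+s}+\delta I.$$

**Proof.** Put $\rho=(\delta/5)^2$, so that $q_F(s)\le\rho^4$. The set $F$ is nonempty because $q_\emptyset(s)=1$. If $\|z_s\|^2\le4\rho$, any $x\in F$ works by (2). Assume $\|z_s\|^2>4\rho$.

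The Markov property at the first visit to $F$ gives
$$q_F(s)=\mathbb P_s(R\cap F=\emptyset)+\sum_{x\in F}\pi_F(s,x)\,q_F(x,s).$$
Each of the two terms is therefore at most $\rho^4$. Lemma 5.2 gives $\mathbb E\|z_\xi\|^2\ge\|z_s\|^2-2\rho^2$. Lemma 5.1 and Jensen's inequality give $\mathbb E\Delta(\xi,s)\le2\rho^2$, so $\mathbb P(\Delta(\xi,s)>\rho)\le2\rho$. Since $\|z_\xi\|\le1$,
$$\mathbb E\big[\|z_\xi\|^2\mathbf 1_{\{\Delta(\xi,s)\le\rho\}}\big]\ge\|z_s\|^2-4\rho>0.$$
Hence some $x\in F$ satisfies both $\Delta(x,s)\le\rho$ and $\|z_x\|^2\ge\|z_s\|^2-4\rho$.

Let $z=\min\{1,\|z_s\|/\|z_x\|\}\,z_x$. Then $(\|z_s\|-\|z\|)^2\le\|z_s\|^2-\|z\|^2\le4\rho$, and so
$$\|z_s-z\|^2=(\|z_s\|-\|z\|)^2+2(\|z_s\|\|z\|-z_s^\top z)\le6\rho.$$
Both vectors have norm at most one. Thus
$$G_{W+x}-G_{W+s}=z_sz_s^\top-z_xz_x^\top\preceq z_sz_s^\top-zz^\top\preceq2\sqrt{6\rho}\,I\preceq\delta I.\qquad\square$$

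### B. Locating the relevant nodes

Let $0<\delta<1/k$. Choose rationals $b(v)$ with $\sqrt{G(v,v)}\le b(v)\le2\sqrt{G(v,v)}$, and consider the polytope
$$P=\{f:\ 0\le f\le b,\ \ Lf\le(1-\delta)f\}.\tag{7}$$
The off-diagonal entries of $L$ are nonpositive, so $P$ is closed under entrywise maximum. The maximizer $f^*$ of $\mathbf 1^\top f$ over $P$ therefore satisfies $f\le f^*$ for all $f\in P$. Define
$$U=\{v:\ f^*(v)\ge\delta\,b(v)/12\}.\tag{8}$$

*Lemma 5.4:* If $\lambda^*\ge1$, then $\|f^*\|\le4k/\delta$, and some $S\subseteq U$ with $|S|\le k$ has $\lambda(S)\ge1-k\delta$.

**Proof.** Let $S^*$ be optimal and put $h=\sum_{s\in S^*}f^*(s)h_s$. By (5), $\|h\|\le2k$ and $Hh\ge0$. Also $h\ge f^*$ on $S^*$, so $y=(f^*-h)_+$ vanishes on $S^*$. Then
$$2\|y\|^2\le y^\top Hy\le y^\top H(f^*-h)\le(2-\delta)\,y^\top f^*\le(2-\delta)(\|y\|^2+\|y\|\|h\|).$$
The first inequality uses $\lambda(S^*)\ge1$. The second uses the nonpositive off-diagonal entries of $H$, the third uses (7) and $Hh\ge0$, and the fourth uses $f^*\le y+h$. Hence $\|y\|\le(2-\delta)\|h\|/\delta$, and $\|f^*\|\le\|y\|+\|h\|\le4k/\delta$.

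For the second claim, choose $S$ of minimum size subject to
$$|S|\le k,\qquad\lambda(S)\ge1-(k-|S|)\delta.$$
Such a set exists because $S^*$ qualifies. Put $\theta=1-(k-|S|)\delta$. Fix $s\in S$ and let $W=S\setminus\{s\}$. By minimality, $\lambda(W)<\theta-\delta\le1-\delta$.

Let $f$ be a nonnegative eigenvector for $\lambda(W)$, extended by zero and scaled so that $f^\top Hf=1$. The Cauchy–Schwarz inequality gives $f(v)=f^\top HGe_v\le\sqrt{G(v,v)}$. Thus $f\in P$, and $f\le f^*$.

The vector $f'=f-f(s)G_We_s/G_W(s,s)$ vanishes on $S$, and
$$f'^\top Hf'=1-f(s)^2/G_W(s,s)\le1.$$
So $\|f'\|^2\le1/(1+\theta)$, whereas $\|f\|^2=1/(1+\lambda(W))$. By (5) and the mean value theorem,
$$\frac{f(s)}{\sqrt{G(s,s)}}\ge\|f\|-\|f'\|\ge\frac1{\sqrt{1+\theta-\delta}}-\frac1{\sqrt{1+\theta}}\ge\frac{\delta}{2^{5/2}}\ge\frac\delta6.$$
Hence $f^*(s)\ge\delta\, b(s)/12$, that is, $s\in U$. □

### C. Counting the irreplaceable nodes

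*Lemma 5.5:* Let $F\subseteq V$ be linearly ordered, and let $F_v$ be the set of its elements that precede $v$. If $f\ge0$ and $Lf\le f$, then
$$\sum_{v\in F}q_{F_v}(v)^4\,\frac{f(v)^4}{G(v,v)^2}\le256\|f\|^4.$$

**Proof.** Consider the measure $\mu=\sum_{y\in V}\mathbb P_y$ on finite trajectories. It is invariant under reversal, because
$$\mu(y_0,\dots,y_j)=\frac{\prod_{i<j}w_{y_iy_{i+1}}}{\prod_{i\le j}(1+d_{y_i})}.$$

First we describe the trajectories that visit $v$. Split one at its first visit to $v$ into a prefix $\alpha$ ending at $v$ and a suffix $\beta$ starting at $v$. Its measure is $(1+d_v)\mu(\alpha)\mathbb P_v(\beta)$.

A walk from $v$ visits $v$ on average $(1+d_v)G(v,v)$ times. Its segment from the last such visit onward therefore equals the reversal of $\alpha$ with probability $(1+d_v)G(v,v)\mu(\alpha)$. So $\mu$, restricted to trajectories through $v$, is $1/G(v,v)$ times the law of a trajectory built from two independent walks from $v$: the reversed last segment of the first, followed by the whole of the second. The range of this trajectory lies in the union of their ranges.

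Let $\mathcal E_v$ be the set of pairs of trajectories for which $v$ is the earliest element of $F$, in the given order, that both visit. These sets are disjoint. With $R_1,\dots,R_4$ the ranges of independent walks from $v$,
$$(\mu\times\mu)(\mathcal E_v)\ge\frac{\mathbb P\big((R_1\cup R_2)\cap(R_3\cup R_4)\cap F_v=\emptyset\big)}{G(v,v)^2}\ge\frac{q_{F_v}(v)^4}{G(v,v)^2}.\tag{9}$$
For the last step, let $A_{ij}$ be the indicator of $R_i\cap R_j\cap F_v=\emptyset$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E[A_{13}A_{23}A_{14}A_{24}]\ge(\mathbb E[A_{13}A_{23}])^2\ge(\mathbb EA_{13})^4.$$

Let $M(\omega)$ be the maximum of $f^2$ along a trajectory $\omega$. On $\mathcal E_v$ we have $f(v)^4\le M(\omega)M(\omega')$. By (9) and disjointness, the sum in the lemma is at most $(\int M\,d\mu)^2$.

It remains to bound this integral. Let $Z$ be the node where the walk dies. The conditional expectations of $f(Z)$ given the first $j$ steps form a bounded martingale, which equals $(Gf)(v)$ when the walk is alive at $v$. From $Hf\le2f$ we get $f\le2Gf$. Doob's $L^2$ maximal inequality now gives $\mathbb E_yM\le16\,\mathbb E_yf(Z)^2$. Summing over $y$ and using that $G$ is doubly stochastic, we obtain $\int M\,d\mu\le16\|f\|^2$. □

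### D. The algorithm

Algorithm 1 scans $U$ and keeps a node only when the replacement test fails.

---
**Algorithm 1: SHORTLIST$(\mathcal G,k,\epsilon,\tau)$**

**Input:** A graph $\mathcal G$; an integer $1\le k<n$; an error $0<\epsilon\le1/2$; a target $\tau>0$
**Output:** A set $F\subseteq V$

1. Divide all edge weights by $\tau$.
2. Set $\delta=\epsilon/(5k)$, $\eta=(\delta/5)^8$ and $N=\big(384k/(\delta^2\eta)\big)^4$.
3. Compute $G$, $f^*$ and $U$ as in (7) and (8). Set $F=\emptyset$.
4. For each $v\in U$, in nondecreasing order of $G(v,v)$:
   - estimate $q_F(v)$ to additive error $\eta/4$ by sampling;
   - if the estimate is at least $3\eta/4$, add $v$ to $F$;
   - if $|F|>N$, return $\emptyset$.
5. Return $F$.

---

*Theorem 5.6:* Let $\mathcal G$ be connected and undirected with positive rational weights. Algorithm 1 runs in time polynomial in $\ell$ and $1/\epsilon$, and returns $O(k^{44}\epsilon^{-40})$ nodes. If $\lambda^*\ge\tau$, then with probability at least $1-2^{-n}$ the output contains a set $X$ with $|X|\le k$ and $\lambda(X)\ge(1-\epsilon)\tau$.

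**Proof.** The output has at most $N=O(k^{44}\epsilon^{-40})$ nodes. Step 3 requires one matrix inversion and one linear program.

To sample $R\cap F$, we need not simulate every step of the walk. From the current node, draw the next node visited among the still unvisited nodes of $F$, or draw death. These probabilities solve a linear system, and at most $n$ draws are needed. Each draw can be made with polynomially many random bits, up to an exponentially small failure probability. By Hoeffding's inequality, $O(n/\eta^2)$ fresh pairs of samples per node make all estimates accurate with probability at least $1-2^{-n}$.

Assume that they are accurate and that $\lambda^*\ge\tau$. After Step 1 we may take $\tau=1$. Let $F_v$ be the set $F$ just before $v$ is examined. Each kept node has $q_{F_v}(v)\ge\eta/2$ and $f^*(v)\ge\delta\sqrt{G(v,v)}/12$. By Lemmas 5.4 and 5.5, at every stage
$$|F|\Big(\frac\eta2\Big)^4\Big(\frac\delta{12}\Big)^4\le256\Big(\frac{4k}\delta\Big)^4.$$
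This says $|F|\le N$, so the algorithm does not stop early.

Each rejected node $s\in U$ has $q_{F_s}(s)\le\eta$, and $G(x,x)\le G(s,s)$ for all $x\in F_s$. Start from the set $S\subseteq U$ of Lemma 5.4. Replace its rejected nodes one at a time by Lemma 5.3, each time taking $W$ to be the rest of the current set. This produces $X\subseteq F$ with $|X|\le k$ and $G_X\preceq G_S+k\delta I$.

Put $\gamma=k\delta=\epsilon/5$. By (1),
$$\frac1{1+\lambda(X)}\le\frac1{2-\gamma}+\gamma\le\frac{1+2\gamma}{2-\gamma}.$$
Hence $1+\lambda(X)\ge(2-\gamma)(1-2\gamma)\ge2-\epsilon$. □

*Theorem 5.7:* Let $\mathcal G$ be connected and undirected with positive rational weights, let $1\le k<n$, and let $0<\epsilon\le1/2$. A randomized algorithm running in time $(k/\epsilon)^{O(k)}\ell^{O(1)}$ returns a set $X$ of exactly $k$ nodes such that, with probability at least $1-2^{-n}$,
$$\lambda(X)\ge(1-\epsilon)\lambda^*.$$

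**Proof.** Let $d_{\max}$ be the largest degree and $w_{\min}$ the smallest weight. Coordinate test vectors give $\lambda^*\le d_{\max}$. If $f$ vanishes at some node, the Cauchy–Schwarz inequality along a path gives $f(v)^2\le n\,f^\top Lf/w_{\min}$. Hence $\lambda^*\ge w_{\min}/n^2$.

Try the targets $\tau_j=(1-\epsilon/2)^jd_{\max}$ for $j=0,1,\dots$, ending with the first one below $w_{\min}/n^2$. Their number and encoding lengths are polynomial in $\ell$ and $1/\epsilon$.

For each target, run SHORTLIST$(\mathcal G,k,\epsilon/2,\tau_j)$. For each of the $(k/\epsilon)^{O(k)}$ subsets $X$ of the output with $|X|\le k$, test by exact Gaussian elimination whether
$$L(X)\succeq(1-\epsilon/2)\tau_jI.$$
Return the first set that passes, padded to $k$ nodes. If none passes, return any $k$ nodes.

The first target with $\tau_j\le\lambda^*$ satisfies $\tau_j\ge(1-\epsilon/2)\lambda^*$. By Theorem 5.6, with probability at least $1-2^{-n}$ some set passes at this target or at a larger one. Its value is at least $(1-\epsilon/2)^2\lambda^*\ge(1-\epsilon)\lambda^*$. □

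*Remark 5.8:* Randomness is used only to estimate $q_F(v)$. The law of $R\cap F$ can instead be computed exactly, by inclusion–exclusion from the numbers $\mathbb P_v(R\cap Y=\emptyset)=\mathbf 1^\top G_Ye_v$ for $Y\subseteq F$. Since $|F|\le N$ whenever an estimate is needed, this gives a deterministic scheme with running time $2^{(k/\epsilon)^{O(1)}}\ell^{O(1)}$.

## VI. Conclusions

Under ETH, maximizing the smallest eigenvalue of the grounded Laplacian matrix exactly cannot be done in time $g(k)n^{o(k)}$. Ratio $1-\epsilon$ can nevertheless be reached, with no extra nodes, in randomized time $(k/\epsilon)^{O(k)}\ell^{O(1)}$. Under randomized ETH, the exponent of $1/\epsilon$ is optimal up to a constant factor. For fixed $\epsilon$, the running time is polynomial whenever $k=O(\log n/\log\log n)$.

Two questions remain. For fixed $\epsilon<1/3$, our upper bound is $2^{O(k\log k)}$ while the lower bound excludes only $2^{o(k)}$, and we have not closed this gap. Also, the polynomial bound on the shortlist has high degree, so we make no claim about practical speed.

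## References

[1] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[2] M. Pirani, E. M. Shahrivar, B. Fidan, and S. Sundaram, "Robustness of leader-follower networked dynamical systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, pp. 1752–1763, 2018.

[3] H. Liu, X. Xu, J. Lu, G. Chen, and Z. Zeng, "Optimizing pinning control of complex dynamical networks based on spectral properties of grounded Laplacian matrices," *IEEE Trans. Syst. Man Cybern. Syst.*, vol. 51, pp. 786–796, 2021.

[4] R. Wang, X. Zhou, Z. Zhang, and G. Chen, "Maximizing the smallest eigenvalue of grounded Laplacian matrix by node selection," manuscript; see also arXiv:2110.12576.

[5] A. T. Anaqreh, B. G.-Tóth, and T. Vinkó, "New methods for maximizing the smallest eigenvalue of the grounded Laplacian matrix," *Ann. Math. Inform.*, vol. 60, pp. 10–18, 2024.

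[6] A. Clark, Q. Hou, L. Bushnell, and R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," *Automatica*, vol. 95, pp. 446–454, 2018.

[7] J. John, S. Meierhans, and M. Probst Gutenberg, "An approximation algorithm for graph label selection," in *Proc. ICML*, 2026; arXiv:2605.18623.

[8] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991, 2012.

[9] D. Lokshtanov, F. Panolan, M. S. Ramanujan, and S. Saurabh, "Lossy kernelization," in *Proc. STOC*, 2017.

[10] P. Manurangsi, "A note on Max $k$-Vertex Cover: Faster FPT-AS, smaller approximate kernel and improved approximation," arXiv:1810.03792, 2018.

[11] G. F. Lawler, *Intersections of Random Walks*. Birkhäuser, 1991.

[12] M. Cygan et al., *Parameterized Algorithms*. Springer, 2015.

[13] J. Chen, X. Huang, I. A. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. Syst. Sci.*, vol. 72, pp. 1346–1367, 2006.

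[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[15] S. Akhoondian Amiri, "A note on the fine-grained complexity of MIS on regular graphs," *Inf. Process. Lett.*, vol. 170, 2021.
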